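# Optimal Running-Time Tails for Black-Box Unbiased Gradient Estimation from Importance Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Unbiased estimators of the log-likelihood gradient of a variational auto-encoder (VAE) run for a random time. For the coupling estimator of Ruiz, Titsias, Cemgil and Doucet, this time has a geometric tail when the importance weights are bounded. We determine how far this guarantee can be improved. We consider all estimators that see only the weights $w$ and gradients of independent importance samples, and that are unbiased with finite variance whenever both are bounded. For every model in which the sampled gradient is not constant, the optimal geometric rate is
$$\sup_{s\ge2}\ \min_{c\ge0}\ \mathbb E|1-cw|^s .$$
No such estimator has a smaller rate, and estimators tuned to the law of $w$ approach it. It follows that a geometric tail is possible if and only if $w$ has a finite exponential moment. The lower bound extends to dependent and adaptive samples, for guarantees that depend on the model only through the law of the weight and gradient.

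## 1 INTRODUCTION

A VAE (Kingma and Welling, 2014) consists of a joint density $p_\theta(x,z)$ and an encoder $q_\phi(z\mid x)$. Maximum likelihood training needs the gradient of $\log p_\theta(x)$. Let $h(z)$ be one coordinate of $\nabla_\theta\log p_\theta(x,z)$. By Fisher's identity, the corresponding coordinate of the gradient is
$$H=\frac{\mathbb E[w(z)h(z)]}{\mathbb E[w(z)]},\qquad w(z)=\frac{p_\theta(x,z)}{q_\phi(z\mid x)},\qquad z\sim q_\phi(\cdot\mid x).\tag{1}$$
The importance weighted auto-encoder (IWAE) of Burda et al. (2016) replaces both expectations by sample averages, which introduces bias.

Ruiz et al. (2021) remove the bias by running two coupled Markov chains until they meet. The chains alternate iterated sampling importance resampling (ISIR) with a variant that uses dependent samples (DISIR). If $w$ is bounded, the meeting time has a geometric tail on the scale $M=\sup w/p_\theta(x)$. The authors name the cost, and its randomness, as the main limitation of the method. The tail matters because a parallel minibatch waits for its slowest member, and because capping the running time brings the bias back.

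For independence samplers, the dependence on $M$ is known to be unavoidable. An unbiased estimator, however, need not come from a Markov chain. It may use negative coefficients and any stopping rule. We find the best tail rate over all such constructions.

**Contributions.** Call an estimator *valid* if it is unbiased with finite variance whenever $w$ and $h$ are bounded. The first three results concern estimators that observe independent pairs $(w,h)$. The lower bounds on general estimators assume that $h$ is not constant.

- We prove that the infimum of the geometric tail rate over valid estimators is $\rho=\sup_{s\ge2}\min_{c\ge 0}\mathbb E|1-cw|^s$.
- We show that $1-\rho$ is within absolute constants of $1/\Psi$, where $\Psi$ is the exponential Orlicz norm of the normalized weight under the posterior. A simple renewal estimator has a tail on this scale without knowing the law of $w$.
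- We show that if some moment of $w$ is infinite and $h$ is integrable, then some moment of the running time is infinite, for every valid estimator with a polynomial variance bound.
- We extend the rate bound to dependent samples, in the worst case over models with a given law of $(w,h)$. For coupled ISIR-DISIR, we also give a lower bound on each fixed model with bounded weights.
- We show that in probabilistic PCA with a correlated posterior, a factorized Gaussian encoder optimized for one observation with the IWAE bound always has weights with an infinite moment.

## 2 BACKGROUND

**Laws.** A *law* is a distribution $P$ of $X=(w,h)\in(0,\infty)\times\mathbb R$ with $\mathbb E[w(1+|h|)]<\infty$. It is *bounded* if $w$ and $h$ are bounded. We write $Z=\mathbb E w=p_\theta(x)$, $\bar w=w/Z$ and $M=\operatorname{ess\,sup}\bar w$. The posterior is $\pi=\bar wP$.

**Estimators.** An estimator receives independent draws $X_1,X_2,\ldots$ from $P$ and may use auxiliary randomness. At a stopping time $N$, it returns a function $\hat H$ of what it has seen. Coupled ISIR and coupled independent Metropolis–Hastings are of this form. We treat dependent samples in Section 4.

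**Assumption 1** (The estimator is valid). *Under every bounded law, $N<\infty$ almost surely, $\mathbb E\hat H=H$ and $\mathbb E\hat H^2<\infty$.*

The variance may depend on the law in any way. The second assumption excludes models in which a single sample reveals $H$.

**Assumption 2** (The gradient is not constant). *Under $P$, $h$ is not almost surely constant.*

The *tail rate* of an estimator under $P$ is
$$\lambda(P)=\limsup_{n\to\infty}\mathbb P(N>n)^{1/n}.$$
The tail is *geometric* if $\lambda(P)<1$.

**The coupling guarantee.** Consider Algorithm 4 of Ruiz et al. (2021), with $K\ge2$ importance samples and lag $L$. The proof of their Proposition 4 shows that the meeting time satisfies
$$\mathbb P(\tau>L+t)\le\Big(1-\frac{1-1/K}{M}\Big)^t.\tag{2}$$
Each iteration evaluates at most $3K$ new points, and $|\hat H|\le(1+2\tau/L)\sup|h|$. For fixed tuning, the second moment and the expected cost are therefore bounded by polynomials in $M$ and $\sup|h|$.

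## 3 INDEPENDENT IMPORTANCE SAMPLES

### 3.1 A Lower Bound for All Valid Estimators

Define
$$\rho(P)=\sup_{s\ge2}\ \min_{c\ge0}\ \mathbb E|1-cw|^s .\tag{3}$$
This number depends only on the distribution of $\bar w$. Taking $c=0$ shows that it is at most one.

**Proposition 1** (No valid estimator has a rate below $\rho$). *Let Assumptions 1 and 2 hold. Then $\lambda(P)\ge\rho(P)$, whether or not $P$ is bounded.*

All proofs are in Appendix A. The idea is to reweight $P$ by a signed density $g$ with $\mathbb E[gw]=0$, at which the ratio in Eq. 1 has a pole. A light tail under $P$, together with finite variance under other laws, would make $\mathbb E\hat H$ analytic up to that pole. The minimum in Eq. 3 measures how small such a $g$ can be in $L^{s/(s-1)}$.

For bounded $P$, the proof uses validity only under laws with a bounded density with respect to $P$. Knowing an upper bound on the weights therefore does not help.

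### 3.2 An Estimator that Approaches the Bound

Let $R_n=\prod_{i\le n}(1-c_iw_i)$, where each step size $c_i$ is chosen before $w_i$ is drawn. The $n$-th term of $\sum_nR_{n-1}c_nw_nh_n$ has mean $H\,\mathbb E[R_{n-1}-R_n]$, so the means telescope. A constant step size gives the usual Taylor estimator. That estimator is not valid, since $R_n$ explodes under laws whose weights are large relative to $1/c$.

Algorithm 1 tracks the growth of the product in a state $S$ and shrinks the step when $S$ is large. In state $S$, it uses a step suited to the exponent $s=2+\eta S$ in Eq. 3. For small $\varepsilon>0$, put
$$b(u)=e^{-\varepsilon\min(u,1)},\qquad\gamma(u)=\max\{\varepsilon,\ |1-u|/b(u)\}.$$

> **Algorithm 1: Product estimator with feedback**
>
> **Input:** $\varepsilon,\eta>0$ and a function $c:[2,\infty)\to(0,\infty)$
>
> **Output:** An estimate of $H$
>
> 1. Set $\hat H=0$, $W=1$ and $S=0$.
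> 2. Draw $(w,h)$, set $u=c(2+\eta S)\,w$, and add $Wuh$ to $\hat H$.
> 3. Set $y=S+\log\gamma(u)$ and $\alpha=b(u)e^{2\min(y,0)}$.
> 4. With probability $1-\alpha$, return $\hat H$.
> 5. Set $W\leftarrow W(1-u)/\alpha$ and $S\leftarrow\max(y,0)$. Go to line 2.

**Proposition 2** (The rate $\rho$ is optimal). *Let $\rho(P)<\rho'<1$. There are inputs, depending only on $\rho'$ and the distribution of $w$ under $P$, for which Algorithm 1 has the following properties.*

*a. It is valid, and $\mathbb EN<\infty$ under every bounded law.*

*b. Under $P$, we have $\mathbb P(N>n)\le(\rho')^n$ for all $n$.*

*c. Under $P$, it is unbiased with finite variance if $\mathbb E[w^2h^2]<\infty$.*

Thus, under Assumption 2, the infimum of $\lambda(P)$ over valid estimators is exactly $\rho(P)$.

### 3.3 When Is a Geometric Tail Possible?

The scale that replaces $M$ is
$$\Psi=\inf\{a>0:\ \mathbb E_\pi e^{\bar w/a}\le2\}.$$
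It is finite exactly when $w$ has a finite exponential moment, and $\Psi\le M/\log2$.

Algorithm 2 achieves this scale without knowing the law. It draws samples until their weights exhaust a budget, and then corrects for the overshoot with the opposite sign.

> **Algorithm 2: Alternating renewal estimator**
>
> **Input:** Any budget $\sigma>0$
>
> **Output:** An estimate of $H$
>
> 1. Set $\hat H=0$, $D=\sigma$ and $\zeta=1$.
> 2. Draw $(w,h)$ and add $\zeta wh/\sigma$ to $\hat H$.
> 3. If $w<D$, set $D\leftarrow D-w$ and go to line 2.
> 4. With probability $1/2$, return $\hat H$.
> 5. Set $D\leftarrow2(w-D)$ and $\zeta\leftarrow-\zeta$. Go to line 2.

**Proposition 3** (An exponential moment suffices). *Let $\Psi<\infty$. For every $\sigma>0$ and $n\ge0$, Algorithm 2 satisfies*
$$\mathbb P(N>n)\le e^{\sigma/(6Z\Psi)}\Big(1-\frac1{11\Psi}\Big)^n.$$
*It is unbiased with finite variance if also $\mathbb E[w^2h^2]<\infty$. In particular, it is valid. If $\sigma=Z\Psi$ and $|h|\le1$, then $\mathbb E\hat H^2$ is bounded by an absolute constant.*

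**Proposition 4** (The size of the optimal rate). *For every law, with $1/\infty=0$,*
$$\frac1{11\Psi}\le1-\rho\le\frac{24}{\Psi},\qquad\qquad\frac1M\le1-\rho\le\frac1{\mathbb E\bar w^2}.$$

Under Assumption 2, a valid estimator with a geometric tail therefore exists if and only if $w$ has a finite exponential moment. The bounded-weights assumption can be weakened to this condition and no further.

### 3.4 Heavy-Tailed Weights

When $\rho=1$, Proposition 1 still allows tails that are nearly geometric. We can say more if the variance grows polynomially, as it does for the coupling estimators.

**Proposition 5** (Heavy weights force a heavy running time). *Let Assumptions 1 and 2 hold. Suppose there are constants $C,k$ such that*
$$\mathbb E\hat H^2\le C\,(1+\sup w+\sup|h|+1/Z)^k$$
*under every bounded law. If, under $P$, $\mathbb E|h|<\infty$ and some moment of $w$ is infinite, then some moment of $N$ is infinite under $P$.*

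## 4 DEPENDENT IMPORTANCE SAMPLES

### 4.1 Guarantees in Terms of the Weights

DISIR writes $z=g_\phi(\xi,x)$ with $\xi\sim\mathcal N(0,I_d)$ and evaluates the model at correlated values of $\xi$. More generally, a *query scheme* evaluates the map $F(\xi)=(w,h)(g_\phi(\xi,x))$ at $N$ adaptively chosen points and returns $\hat H$. We write $F\sim P$ if $F(\xi)$ has law $P$ under the Gaussian.

Every measurable $F\sim P$ arises from a model. Take a standard Gaussian prior and encoder, $x=0$ and $\theta=0$. Let the likelihood be the centered Gaussian whose density at zero is $w(z)(1+\tanh(\theta h(z)))$.

**Proposition 6** (Dependence does not improve the guaranteed rate). *Suppose that, for each bounded law $P$, a query scheme is unbiased for every $F\sim P$, and that $\sup_{F\sim P}\mathbb E_F[\hat H^2+N]<\infty$. Then every law $P$ satisfying Assumption 2 has*
$$\limsup_{n\to\infty}\Big(\sup_{F\sim P}\mathbb P_F(N>n)\Big)^{1/n}\ge\rho(P).$$

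By Section 2, coupled ISIR-DISIR satisfies these hypotheses for any fixed tuning. No refinement of Eq. 2 in terms of the law of $(w,h)$ can give a rate below $\rho(P)$ per evaluation.

For a bound in terms of $M>1$ alone, take $\bar w\in\{\epsilon,M\}$ and let $\epsilon\to0$. Then $\mathbb E\bar w^2\to M$, so by Proposition 4 the rate cannot be below $1-1/M$.

### 4.2 Coupled ISIR-DISIR on a Fixed Model

The proof of Proposition 6 uses discontinuous models, and local moves may do better on a smooth one. For coupled ISIR-DISIR, the gain is limited because the chains can meet only through an ISIR step. Let
$$\mathcal B=\int\sqrt{p_\theta(z\mid x)\,q_\phi(z\mid x)}\,dz=\mathbb E\sqrt{\bar w}.$$

**Proposition 7** (The overlap limits the meeting rate). *For any model with $M<\infty$, any $K\ge2$, any lag and any fixed correlation strength $\beta\in(0,1)$, Algorithm 4 of Ruiz et al. (2021) satisfies*
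$$\mathbb P(\tau>t)\ge M^{-1}\big(1-\mathcal B^2/2\big)^{(K-1)t}\qquad\text{for all }t\ge1.$$

If the posterior and the encoder are $d$-fold products of two fixed, distinct distributions, then $\mathcal B$ is exponentially small in $d$.

## 5 RELATED WORK

Coupling estimators are due to Glynn and Rhee (2014) and Jacob et al. (2020). The independence sampler is geometrically ergodic only for bounded weights (Mengersen and Tweedie, 1996), and its exact rate is $1-1/M$ (Wang, 2022). Deligiannidis et al. (2024) show that its common random numbers coupling is maximal. They also obtain polynomial tails under moment conditions, with a nearly matching example. These lower bounds concern one Markov chain, whereas Propositions 1 and 5 do not restrict the construction.

The telescoping product in Algorithm 1 extends the Taylor estimator of a reciprocal mean (Blanchet et al., 2015; Moka et al., 2019; Chopin et al., 2024). That estimator has finite variance when its continuation probability exceeds $\mathbb E(1-cw)^2$, which is the term $s=2$ of Eq. 3. Chopin et al. point out that no pilot run can guarantee this condition. The supremum over $s$ is the exact price, in tail rate, of guaranteeing validity.

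The killing rule in Algorithm 1 is a form of Russian roulette with a weight cutoff (Lux and Koblinger, 1991). Algorithm 2 builds on the classical device of sampling just past a budget and applying Wald's identity (Meketon and Heidelberger, 1982). Other debiasing methods for latent variable models include those of Luo et al. (2020) and Shi and Cornish (2021).

Nacu and Peres (2005) showed that a Bernoulli factory with a geometric tail must simulate an analytic function. We borrow their idea of continuing the expectation to complex parameters. The additional step in Proposition 1 is to interpolate between the tail under one law and the variance under others.

Finally, Chatterjee and Diaconis (2018) and Block and Shetty (2026) study how many importance samples are needed for a given accuracy, without requiring unbiasedness.

## 6 EXAMPLES

### 6.1 Light-Tailed Weights

**Exponential weights.** If $\bar w$ is standard exponential, then $M=\infty$ and Eq. 2 gives nothing. Here $\mathbb E_\pi e^{\bar w/a}=(1-1/a)^{-2}$ for $a>1$. Hence $\Psi=2+\sqrt2$, and Algorithm 2 has a geometric tail.

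**An overdispersed Gaussian encoder.** Let the encoder be $\mathcal N(0,I_d)$ and the posterior be $\mathcal N(0,vI_d)$, with $v\in(0,1)$ fixed. Then $M=v^{-d/2}$. The sets $\{\bar w\ge M/e\}$ and $\{\bar w\ge M/d^2\}$ are balls of squared radius $\Theta(1)$ and $\Theta(\log d)$. Each has posterior mass $d^{-d/2+o(d)}$.

Markov's inequality on the first set gives $\Psi=\Omega(M/(d\log d))$. Splitting the expectation over the second set and its complement gives $\Psi\le4M/(d\log d)$ for large $d$. Hence
$$1-\rho=\Theta\big(v^{d/2}\,d\log d\big).$$
With independent samples, the scale $M$ can thus be improved by a factor of order $d\log d$ and no more. The second moment $\mathbb E\bar w^2=M(2-v)^{-d/2}$ is exponentially smaller than this optimal scale, so the terms $s>2$ in Eq. 3 are decisive.

### 6.2 Probabilistic Principal Component Analysis

The first test model of Ruiz et al. (2021) has a Gaussian posterior and a factorized Gaussian encoder, fitted with the IWAE bound $\mathbb E\log(K^{-1}\sum_kw(z_k))$. Their encoder is amortized. We consider an encoder optimized for one observation.

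**Proposition 8** (The IWAE objective produces heavy weights). *Let the posterior be a nonsingular Gaussian with non-diagonal covariance. For any $K\ge1$, let the encoder be a stationary point of the IWAE bound among Gaussians with positive diagonal covariance. Then some moment of $w$ is infinite.*

In this model $h$ is a polynomial in $z$. For every non-constant coordinate, no valid estimator has a geometric tail. Every estimator covered by Proposition 5, including coupled ISIR, has a running time with an infinite moment.

## 7 DISCUSSION

We have found the optimal tail rate for valid estimators based on independent importance samples. Its scale is the exponential Orlicz norm of the weight, which can be much smaller than the maximum and much larger than the second moment.

The results have three limitations. The rate is a limit superior, so Proposition 1 does not say how far into the tail it takes effect. We do not control the variance in Proposition 2 as $\rho'\downarrow\rho$. For general dependent samples, our bound is a worst case over models with a given law, and the optimal rate for smooth decoders remains open.

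## A PROOFS OF PROPOSITIONS AND LEMMAS

### A.1 Proof of Proposition 1

First let $P$ be bounded. Fix $s\ge2$, and put $r=s/(s-1)\le2$ and $m=\min_c\mathbb E|1-cw|^s$. The minimum is the same over all real $c$, since negative values give more than one. Suppose that $\lambda=\lambda(P)<m$. Norms are taken under $P$.

**Absolute convergence.** Let $G\ge0$ be bounded, with $a=\|G\|_r>0$ and $\lambda a^s<1$. Then $f=(G/a)^r$ is a bounded probability density. Hölder's inequality and a change of measure on each event $\{N=n\}$ give
$$\mathbb E\Big[|\hat H|\prod_{i\le N}G(X_i)\Big]=\mathbb E\Big[a^N|\hat H|\prod_{i\le N}f(X_i)^{1/r}\Big]\le\big(\mathbb Ea^{sN}\big)^{1/s}\big(\mathbb E_{fP}|\hat H|^r\big)^{1/r}<\infty.\tag{4}$$
The first factor is finite because $\lambda a^s<1$. The second is finite by Assumption 1.

**A pole.** Let $c$ attain $m$, and set $y=1-cw$ and $g=|y|^{s-2}y/m$. The first-order condition gives $\mathbb E[gw]=0$. Hence $\mathbb Eg=\mathbb E[gy]=1$. Also $\|g\|_r^s=1/m$, so $\lambda\|g\|_r^s<1$.

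We have $\mathbb E[(h-H)w]=0$ and, by Assumption 2, $\mathbb E[(h-H)wh]=Z\operatorname{Var}_\pi h>0$. Adding a small multiple of $h-H$ to $g$ if necessary, and renormalizing, we obtain a bounded $g$ with
$$\mathbb Eg=1,\qquad\mathbb E[gw]=0,\qquad\mathbb E[gwh]\ne0,\qquad\lambda\|g\|_r^s<1.$$

**Continuation.** For $t\in\mathbb C$, let $g_t=1+t(g-1)$. The set $\Omega=\{t:\lambda\|g_t\|_r^s<1\}$ is open and convex, and it contains $0$ and $1$. Consider the series of polynomials
$$\Phi(t)=\sum_{n\ge0}\mathbb E\Big[\hat H\,\mathbf 1_{\{N=n\}}\prod_{i\le n}g_t(X_i)\Big].$$
For $t_0\in\Omega$, apply Eq. 4 to $G=|g_{t_0}|+\delta|g-1|$ with $\delta$ small. The series converges uniformly on $|t-t_0|\le\delta$, so $\Phi$ is holomorphic on $\Omega$.

For small real $t$, the measure $g_tP$ is a bounded law. Unbiasedness then gives
$$\Phi(t)\,\mathbb E[g_tw]=\mathbb E[g_twh].$$
By the identity theorem this also holds at $t=1$, where the left side vanishes and the right side does not. Hence $\lambda\ge m$.

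**Unbounded laws.** Let $B_A=\{w\le A,\ |h|\le A\}$. For large $A$, the law $P_A=P(\cdot\mid B_A)$ is bounded and satisfies Assumption 2. Since $N$ is a stopping time,
$$\mathbb P_P(N>n)\ge P(B_A)^n\,\mathbb P_{P_A}(N>n).$$
The bounded case shows that the sets $\{c\ge0:\mathbb E[|1-cw|^s;B_A]\le\lambda(P)\}$ are nonempty. They are compact and decrease with $A$, so they have a common point $c$. Monotone convergence gives $\mathbb E|1-cw|^s\le\lambda(P)$. Taking the supremum over $s$ completes the proof. ∎

### A.2 Proof of Proposition 2

**Lemma 1** (Choice of the step sizes). *Let $\rho(P)<\rho'<1$. There are $\varepsilon,\eta\in(0,1/2]$ and a measurable function $c$, with $s\,c(s)$ bounded away from $0$ and $\infty$, such that $\gamma_s=\gamma(c(s)w)$ satisfies*
$$\mathbb E\big[\gamma_s^{\,s}\,e^{\eta(\log\gamma_s)^2/2}\big]\le\rho'\qquad\text{for all }s\ge2.$$

*Proof.* The bound $1-\rho\le24/\Psi$, proved independently in Section A.4, shows that $w$ has an exponential moment. Fix $\rho<\rho_1<\rho_2<\rho'$. Choose $t>0$ with $\mathbb Ee^{-tw}=\rho_1$, and then $\kappa\in(0,1/2)$ with $\mathbb Ee^{-(1-\kappa)^2tw}<\rho_2$.

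*Large $s$.* For $0\le c\le t/s$,
$$\mathbb E|1-cw|^s\ge\mathbb E(1-tw/s)_+^s,$$
and the right side tends to $\rho_1>\rho$. For large $s$, the minimizer in Eq. 3 therefore exceeds $t/s$. Convexity in $c$ gives $\mathbb E|1-tw/s|^s\le1$.

Put $s'=s/(1-\kappa)$ and $c(s)=t/s'$, and let $\varepsilon\le\kappa$. Outside the event $A_s=\{c(s)w>1/2\}$, we have $\gamma_s\le e^{-(1-\kappa)c(s)w}$, so $\gamma_s^s\le e^{-(1-\kappa)^2tw}$.

The previous convexity bound at $s'$ gives $\mathbb E\gamma_s^{s'}\le2e^{\varepsilon s'}$. With $1/r=1-\kappa/2$, Hölder's inequality yields
$$\|\gamma_s^s\mathbf 1_{A_s}\|_r\le2e^{\varepsilon s}\,\mathbb P\big(w>s/(2t)\big)^{\kappa/2}.$$
The probability decays exponentially in $s$. Hence there are $s_0\ge2$ and $\varepsilon_0>0$ such that $\mathbb E\gamma_s^s\le\rho_2$ and $\|\gamma_s^s\|_r\le2$ whenever $s>s_0$ and $\varepsilon\le\varepsilon_0$.

*Bounded $s$.* For each $s\in[2,s_0]$, some $c>0$ has $\mathbb E|1-cw|^s<\rho_2$. For fixed $c$, the quantity $\mathbb E\gamma(cw)^s$ is continuous in $(s,\varepsilon)$, and $\gamma(u)=|1-u|$ at $\varepsilon=0$. By compactness, finitely many positive values of $c$ and a single $\varepsilon\in(0,\varepsilon_0]$ give $\mathbb E\gamma_s^s\le\rho_2$ throughout $[2,s_0]$.

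*Choice of $\eta$.* We now have $\sup_s\mathbb E\gamma_s^s\le\rho_2$ and $\sup_s\|\gamma_s^s\|_r<\infty$. Moreover, $|\log\gamma_s|\le C+\log(1+w)$ uniformly in $s$. As $\eta\to0$, the variable $e^{\eta(C+\log(1+w))^2/2}$ tends to $1$ in every $L^p$ with $p<\infty$, because $w$ has an exponential moment. Hölder's inequality gives the claim for small $\eta$. ∎

Run Algorithm 1 with these inputs, and index its variables by the iteration $n$, with $S_0=0$. The variables $u_n,y_n,\alpha_n,S_n$ depend only on $w_1,\ldots,w_n$, so we define them regardless of stopping. Put
$$Q_n=\prod_{i\le n}\alpha_i,\qquad R_n=\prod_{i\le n}(1-u_i),\qquad B_n=\prod_{i\le n}b(u_i).$$
Then $Q_n=\mathbb P(N>n\mid X_1,\ldots,X_n)$, and $W_n=R_n/Q_n$ on $\{N>n\}$.

**The tail under $P$.** Let $V(y)=e^{2y+\eta y^2/2}$. We have
$$V(y_n)=V(S_{n-1})\,\gamma(u_n)^{2+\eta S_{n-1}}\,e^{\eta(\log\gamma(u_n))^2/2}.$$
By Lemma 1, the conditional mean of $V(y_n)$ given the past is at most $\rho'V(S_{n-1})$. Considering the two signs of $y_n$ gives $\alpha_nV(S_n)\le V(y_n)$. Therefore
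$$\mathbb P(N>n)\le\mathbb E[Q_nV(S_n)]\le(\rho')^n,$$
which proves (b).

**Stability.** Since $V(S_n)\le1+V(y_n)$, we also have $\sup_n\mathbb EV(S_n)<\infty$ under $P$.

The same holds under any bounded law. There, the upward jumps of $S$ are bounded. Once $S$ is large enough, $u\le1$ surely, so $\gamma(u)\le1$ and $S$ cannot increase. Thus $S_n$ is bounded by a constant. The rest of the proof applies both to $P$ and to any bounded law.

By Markov's inequality, $\max_{i<n}S_i\le\sqrt n$ outside an event of probability $O(ne^{-\eta n/2})$. When this bound holds, $\min(u_i,1)\ge a_1\min(w_i,1)/\sqrt n$ for all $i\le n$, with a constant $a_1>0$. Independence of the weights now gives $\mathbb EB_n=O(e^{-a\sqrt n})$ for some $a>0$. Since $Q_n\le B_n$, we get $\mathbb EN<\infty$.

**Mean and variance.** From $|1-u|\le\gamma(u)b(u)$, we obtain
$$(1-u_n)^2/\alpha_n\le b(u_n)\,e^{2(S_n-S_{n-1})}.$$
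Hence $R_n^2/Q_n\le B_ne^{2S_n}$. By Cauchy–Schwarz and $B_n\le1$, we have $\mathbb E[R_n^2/Q_n]=O(e^{-a\sqrt n/2})$.

The $n$-th term of $\hat H$ is $\mathbf 1_{\{N\ge n\}}W_{n-1}c_nw_nh_n$, where $c_n=c(2+\eta S_{n-1})$. Its second moment is at most
$$(\sup c)^2\;\mathbb E[R_{n-1}^2/Q_{n-1}]\;\mathbb E[w^2h^2],$$
so the series converges absolutely in $L^2$. The mean of the term is
$$\mathbb E[R_{n-1}c_n]\,\mathbb E[wh]=H\,\mathbb E[R_{n-1}u_n]=H\,\mathbb E[R_{n-1}-R_n].$$
Since $\mathbb ER_n^2\le\mathbb E[R_n^2/Q_n]\to0$, these means sum to $H$. This proves (a) and (c). ∎

### A.3 Proof of Proposition 3

Dividing $w$ and $\sigma$ by $Z$ changes neither $N$ nor $\hat H$, so assume $Z=1$. For $v\ge0$,
$$\max\{e^{-v},\tfrac12e^{2v}\}\le1-2v+ve^{3v}.\tag{5}$$
For the first entry, use $e^{-v}\le1-v+v^2/2$ and $e^{3v}\ge1+3v$. For the second, the difference between the two sides is
$$(1-2v)(1-\tfrac12e^{2v})+ve^{2v}(e^v-1).$$
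The first term is negative only for $\frac12\log2<v<\frac12$. There it exceeds $-0.12$, while the second term exceeds $0.28$.

Let $a=1/(6\Psi)$. Given the past and $N\ge n$, the mean of $\mathbf 1_{\{N>n\}}e^{aD_n}$ is at most $e^{aD_{n-1}}\,\mathbb E\max\{e^{-aw},\frac12e^{2aw}\}$. By Eq. 5 and Jensen's inequality, the last expectation is at most
$$1-2a+a\,\mathbb E_\pi e^{w/(2\Psi)}\le1-(2-\sqrt2)a\le1-\frac1{11\Psi}.$$
Iterating proves the tail bound. It also shows that $\mathbb E[D_n;N>n]\to0$.

Let $Y_n=\zeta_nD_n\mathbf 1_{\{N>n\}}$. On $\{N\ge n\}$, averaging $Y_n$ over the coin gives $\zeta_{n-1}(D_{n-1}-w_n)$, whether or not the budget is exceeded. Therefore
$$\mathbb E[Y_{n-1}-Y_n]=\mathbb E[\zeta_{n-1};N\ge n],$$
and these numbers sum to $Y_0=\sigma$.

The $n$-th term of $\hat H$ has mean $H\,\mathbb E[\zeta_{n-1};N\ge n]/\sigma$ and $L^2$ norm $\mathbb P(N\ge n)^{1/2}\|wh\|_2/\sigma$. The series thus converges in $L^2$ and has mean $H$.

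Finally, let $\sigma=\Psi$ and $|h|\le1$. Jensen's inequality gives $1\le\mathbb Ew^2=\mathbb E_\pi w\le\Psi\log2$, and the tail bound gives $\|N\|_2=O(\Psi)$. By Wald's second identity,
$$\Psi\|\hat H\|_2\le\Big\|\sum_{i\le N}w_i\Big\|_2\le\|N\|_2+(\mathbb EN\cdot\operatorname{Var}w)^{1/2}=O(\Psi).\qquad∎$$

### A.4 Proof of Proposition 4

Assume $Z=1$. Taking $c=1/M$ in Eq. 3 gives $\rho\le1-1/M$. Taking $s=2$ gives $\rho\ge1-1/\mathbb Ew^2$.

Since $\rho$ does not depend on $h$, we may let $h$ be an independent random sign. Propositions 1 and 3 then give $1-\rho\ge1/(11\Psi)$.

For the remaining bound, suppose $\delta=1-\rho>0$. Let $k\ge2$ be an integer and let $c$ minimize $\mathbb E|1-cw|^k$. Since $|1-u|^k\ge1-ku$, we have $1-\delta\ge1-kc$, that is, $c\ge\delta/k$. By convexity in $c$, the variable $u=\delta w/k$ satisfies $\mathbb E|1-u|^k\le1$. Equivalently,
$$\mathbb E\big[|1-u|^k-1+ku\big]\le\delta.$$
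The integrand is nonnegative. For $u\ge4$, it is at least $(u-1)^k\ge3^ku/4$. Hence
$$\pi(\delta w\ge4k)=\frac k\delta\,\mathbb E[u;u\ge4]\le4k\,3^{-k}.$$
This bound is trivially true for $k=1$. Summing over $k$ gives
$$\mathbb E_\pi e^{\delta w/24}\le1+(e^{1/6}-1)\Big(1+\sum_{k\ge1}4k\,(e^{1/6}/3)^k\Big)<1.96.$$
Thus $\Psi\le24/\delta$. ∎

### A.5 Proof of Proposition 5

Let $\mathbb Ew^a=\infty$, and suppose that all moments of $N$ are finite under $P$. There are arbitrarily large $A$ with $P(A\le w<2A)\ge2A^{-a-1}$. All asymptotics below are along such $A$. Put $n=\lceil A^{1/3}\rceil$ and
$$B_0=\{w\le n,\ |h|\le n\},\qquad B_1=\{A\le w<2A,\ |h|\le A^{a+1}\}.$$
For large $A$ these sets are disjoint. Markov's inequality for $w$, $|h|$ and $w|h|$ gives $P(B_0)=1-O(1/n)$ and $P(B_1)\ge A^{-a-1}$.

**A family of bounded laws.** Let $P_1=P(\cdot\mid B_1)$, with target $H_1$ and mean weight $Z_1\ge A$. Consider the two laws whose densities with respect to $P$ are proportional to $\mathbf 1_{B_0}$ and to $\mathbf 1_{B_0}(1+\mathbf 1_{\{h>H\}}/n)$. Their targets both tend to $H$, and they differ by
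$$(1+o(1))\,\mathbb E_\pi(h-H)_+/n.$$
By Assumption 2, one of them has a target $H_0$ for which $\Delta=H_1-H_0$ satisfies $1/|\Delta|=O(n)$. Call it $P_0$. Its mean weight $Z_0$ tends to $Z$, and $dP_0/dP\le1+O(1/n)$.

For $t\in[0,1]$, set $v=tZ_0/Z_1=O(1/A)$ and $\nu_t=(P_0+vP_1)/(1+v)$. This bounded law has target $H_0+\Delta t/(1+t)$. By hypothesis, $\mathbb E_{\nu_t}\hat H^2\le A^{k'}$ for a constant $k'$.

**Truncation.** Let $J$ count the samples among $X_1,\ldots,X_n$ that lie in $B_1$. Fix an integer $m$ with $2(m+1)/3\ge k'+2$. Then
$$\mathbb P_{\nu_t}(J>m)\le(nv)^{m+1}=O(A^{-k'-2}).$$
On $\{J\le m\}$, the density of $\nu_t^{\otimes n}$ with respect to $P^{\otimes n}$ is $O(A^{(a+1)m})$. Since $\mathbb P_P(N>n)$ decays faster than any power, we also have $\mathbb P_{\nu_t}(N>n,J\le m)=O(A^{-k'-2})$. By unbiasedness and Cauchy–Schwarz, uniformly in $t$,
$$\mathbb E_{\nu_t}[\hat H;\,N\le n,\,J\le m]=H_0+\Delta\frac t{1+t}+O(1/A).$$

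Expanding $\nu_t^{\otimes n}$ shows that the left side equals $(1+v)^{-n}Q_A(t)$, where $Q_A$ is a polynomial of degree at most $m$. Since $(1+v)^n=1+O(n/A)$,
$$\frac{Q_A(t)-H_0}{\Delta}=\frac t{1+t}+O(n^2/A).$$
The error tends to zero. So $t/(1+t)$ is a uniform limit on $[0,1]$ of polynomials of degree at most $m$. These form a closed set that does not contain $t/(1+t)$, which is a contradiction. ∎

### A.6 Proof of Proposition 6

Simulate the scheme by answering each new query point with the next independent sample, and each repeated point with its earlier answer. This defines an estimator in the sense of Section 2, which uses no more samples than queries.

Identify $\mathbb R^d$ with the unit cube through the Gaussian distribution function. Fix a law $P$ and a map $F_0\sim P$. Give each dyadic cube $C$ of side $2^{-m}$ an independent uniform shift $U_C\in[0,1)^d$, and set
$$F_m(u)=F_0\big((2^mu+U_C)\bmod1\big),\qquad u\in C.$$
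Every realization satisfies $F_m\sim P$. The first query in each cube returns a draw from $P$ that is independent of the past.

The run on $F_m$ and the simulated run can therefore be coupled to agree until two distinct query points fall in one cube. Among the first $n$ simulated queries, the probability of this event tends to zero as $m\to\infty$. Hence the simulated run makes more than $n$ queries with probability at most $\sup_{F\sim P}\mathbb P_F(N>n)$.

If $P$ is bounded, this supremum tends to zero with $n$, so the simulated run terminates almost surely. The two outputs then agree with probability tending to one. The outputs on $F_m$ have mean $H$ and are bounded in $L^2$. By uniform integrability and Fatou's lemma, the simulated output has mean $H$ and finite variance.

The simulated estimator is thus valid, and Proposition 1 applies to it. ∎

### A.7 Proof of Proposition 7

We work with the noise variable $\xi$. Write $q$ for its Gaussian law and $\pi=\bar wq$. Let $E_t$ be the event that the first chain keeps its current point in each of its first $t$ ISIR steps.

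**No meeting on $E_t$.** The current points differ almost surely when the second chain is initialized. In an ISIR step where the first chain stays, the second either stays or takes a fresh Gaussian point, so they still differ.

In a DISIR step from $\xi\ne\bar\xi$, the two candidates with the same index differ by $\beta^j(\xi-\bar\xi)\ne0$ for some $j\ge0$. Candidates with different indices differ by a nondegenerate Gaussian vector. Thus $\tau>t$ almost surely on $E_t$.

**The probability of $E_t$.** Let $r(\xi)$ be the probability that ISIR keeps $\xi$, and let $\mathcal D$ be the DISIR kernel on the current point. The chain starts from $q\ge\pi/M$, so
$$\mathbb P(E_t)\ge M^{-1}\big\langle\sqrt r,\,(\sqrt r\,\mathcal D\sqrt r)^{t-1}\sqrt r\big\rangle_\pi .$$

By Proposition 1 of Ruiz et al. (2021) and its proof, DISIR is a two-stage Gibbs sampler for a joint law of the point and the pool of $K$ samples, under which the point has law $\pi$. Hence
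$$\langle f,\mathcal Dg\rangle_\pi=\mathbb E\big[\mathbb E(f\mid\text{pool})\,\mathbb E(g\mid\text{pool})\big].$$
So $\mathcal D$ is self-adjoint and positive semidefinite, and $\langle r,\mathcal Dr\rangle_\pi\ge\pi(r)^2$. Jensen's inequality for the spectral measure of $\sqrt r\,\mathcal D\sqrt r$ gives
$$\mathbb P(E_t)\ge M^{-1}\pi(r)\Big(\frac{\langle r,\mathcal Dr\rangle_\pi}{\pi(r)}\Big)^{t-1}\ge M^{-1}\pi(r)^t.$$

Now $r(\xi)=\mathbb E\big[(1+\sum_{k<K}w_k/w(\xi))^{-1}\big]$, where $w_1,\ldots,w_{K-1}$ are independent weights. Using $1+\sum_kx_k\le\prod_k(1+x_k)$ and Jensen's inequality, we get
$$\pi(r)\ge\Big(1-\mathbb E\frac{\bar w\bar w'}{\bar w+\bar w'}\Big)^{K-1},$$
with $\bar w,\bar w'$ independent under $q$. Since $\bar w+\bar w'\ge2\sqrt{\bar w\bar w'}$, the expectation is at most $\mathcal B^2/2$. ∎

### A.8 Proof of Proposition 8

Write $\log w(z)=\text{const}+b^\top z-\frac12z^\top\Lambda z$, where $\Lambda$ is the posterior precision minus the encoder precision. It has a nonzero off-diagonal entry. If $\Lambda$ has a negative eigenvalue, then $\mathbb Ew^a=\infty$ for large $a$, as required.

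Suppose instead that $\Lambda\succeq0$. If $b=\Lambda z^\star$ for some $z^\star$, let $v(z)=z^\star-z$. Otherwise, let $v$ be a constant vector in $\ker\Lambda$ with $b^\top v>0$. In both cases $v(z)^\top\nabla\log w(z)>0$ almost everywhere.

The flow of $v$ is a dilation or a translation, so it preserves the family of factorized Gaussians. By the doubly reparameterized gradient identity (Tucker et al., 2019), the derivative of the IWAE bound along this flow is
$$\mathbb E\sum_{k=1}^K\Big(\frac{w(z_k)}{\sum_jw(z_j)}\Big)^2v(z_k)^\top\nabla\log w(z_k)>0.$$
This contradicts stationarity. ∎
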